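# Copositive Relaxations of Vector-Output ReLU Networks Lose a Sixth Root of the Sample Size, Even with Sparse Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case gap of the copositive relaxation for training two-layer vector-output ReLU networks on $n$ samples. The gap is $n^{1/6}$. The upper bound holds for all data, labels and weight-decay parameters, in every input and output dimension. It exploits the continuity of a ReLU neuron across activation patterns. The lower bound is attained by a classification problem with one-hot labels. We then strengthen the relaxation with every copositive inequality that involves at most $s$ samples. The gap remains $n^{1/6}$, up to logarithms, for all $s\le n^{1/3}$, and a constant gap requires $s=\Omega(n/\log^3 n)$.

## 1 Introduction

In this paper, we ask how much is lost when complete positivity is relaxed in neural network training. Sahiner, Ergen, Pauly and Pilanci (2021) showed that training a two-layer vector-output ReLU network with weight decay is a copositive program, with one cone for each activation pattern. They proposed replacing each cone by a semidefinite outer approximation. This *copositive relaxation* closely matched gradient descent in their experiments, which used at most 100 samples, but they gave no general approximation guarantee.

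We prove such a guarantee and construct an example showing that its exponent is optimal. The example also defeats the natural repair, which is to restore complete positivity on small subsets of the samples.

### 1.1 Related work

The convex formulation of Sahiner et al. (2021) extends the scalar-output formulation of Pilanci & Ergen (2020). For scalar outputs, Wang & Pilanci (2023) study approximation through Max-Cut, and Kim & Pilanci (2024) bound the loss from subsampling activation patterns. Here every pattern is kept, and the loss comes only from relaxing the cones. Prakhya et al. (2025) give a different completely positive formulation and evaluate its relaxation empirically.

The relaxation we study is adapted from cone-constrained PCA (Deshpande et al., 2014). The closest lower bound is due to Bandeira et al. (2020), who prove an asymptotic gap of $\sqrt2$ for nonnegative PCA of a Gaussian matrix. We borrow their device of making an incoherent Gram matrix nonnegative by adding a multiple of the all-ones matrix. Our gap is polynomial, and it must survive the network's freedom to use every other activation pattern.

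Copositive cuts on small principal submatrices were developed by Burer et al. (2009) and Dong & Anstreicher (2013). Blekherman et al. (2020) study the analogous approximation of the positive semidefinite cone. Like them, we use restricted isometries to satisfy all small constraints at once.

Our upper bound draws on three standard tools: Gaussian rounding with logarithmic slack (Nemirovski et al., 1999), Hermite expansions of activations (Daniely et al., 2016), and selection of vectors by a high Gaussian threshold (Karger et al., 1998).

### 1.2 Contributions

- We prove that the training optimum is at most $O(n^{1/6}\log^{2/3}n)$ times the value of the copositive relaxation.
- We construct a classification problem on which this ratio is $\Omega(n^{1/6}/\log^{1/3}n)$.
- We show that, after adding all copositive cuts on $s$ samples, the worst-case ratio is still at least $\min\{n^{1/6},(n/s)^{1/4}\}$, up to logarithms.

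## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean and operator norms are $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The all-ones matrix is $J$. A matrix is *completely positive* if it equals $BB^\top$ for an entrywise nonnegative $B$.

Given data $X\in\mathbb R^{n\times d}$, labels $Y\in\mathbb R^{n\times c}$ and $\beta>0$, the training problem at unrestricted width is

$$
p^*=\min_{m,\,u_j,\,v_j}\ \frac12\Big\|\sum_{j=1}^m (Xu_j)_+v_j^\top-Y\Big\|_F^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\|v_j\|^2\big).
$$

Let $\mathcal D=\{\operatorname{diag}(\mathbf 1_{Xu\ge0}):u\in\mathbb R^d\}$ be the set of activation patterns. For $D\in\mathcal D$, put

$$M_D(U)=(2D-I)XUX^\top(2D-I).$$

For $s\ge2$, let $\mathcal C_D^s$ be the cone of matrices $U\succeq0$ such that every principal submatrix of $M_D(U)$ of order at most $s$ is completely positive. Equivalently, $M_D(U)$ satisfies every copositive inequality supported on at most $s$ samples. The *level-$s$ relaxation* is

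$$
d_s^*=\inf_{U_D\in\mathcal C_D^s}\ \frac12\operatorname{tr}\Big[Y^\top\Big(I+2\sum_{D}DXU_DX^\top D\Big)^{-1}Y\Big]+\beta^2\sum_D\operatorname{tr}U_D. \tag{1}
$$

At level $2$, the constraints are $U\succeq0$ and $M_D(U)\ge0$ entrywise. Thus $d_2^*$ is exactly the copositive relaxation of Sahiner et al. (2021, Section 4.2). We study

$$\Gamma_s(n)=\sup\ p^*/d_s^*,$$

where the supremum is over all $d$, $c$, $X$, $Y\neq0$ and $\beta>0$ with $n$ samples.

### 2.1 Warm-Up: Comparing Dual Constraints

For $Z\in\mathbb R^{n\times c}$, define the seminorms

$$
\sigma(Z)=\max_{\|u\|\le1}\|Z^\top(Xu)_+\|,\qquad
\sigma_s(Z)=\max_{D\in\mathcal D}\ \max_{U\in\mathcal C_D^s,\ \operatorname{tr}U\le1}\|Z^\top DXU^{1/2}\|_F .
$$

Theorem 1 of Sahiner et al. (2021) states that

$$p^*=\max\{\langle Z,Y\rangle-\tfrac12\|Z\|_F^2:\ \sigma(Z)\le\beta\}. \tag{2}$$

The relaxations have duals of the same form.

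**Lemma 1.** *We have $\sigma\le\sigma_s$, with equality when $s\ge n$, and*

$$d_s^*=\max\{\langle Z,Y\rangle-\tfrac12\|Z\|_F^2:\ \sigma_s(Z)\le\beta\}. \tag{3}$$

*If $\sigma_s\le G\sigma$ for some $G\ge1$, then $d_s^*\le p^*\le Gd_s^*$.*

The levels therefore interpolate between the copositive relaxation and exact training. Proofs omitted from the main text are in the Appendix.

## 3 A Sixth-Root Guarantee

### 3.1 The approximation ratio

**Theorem 1.** *For every training problem with $n\ge2$ samples,*

$$d_2^*\le p^*\lesssim n^{1/6}(\log n)^{2/3}\,d_2^* .$$

No separation, normalization or rank condition is placed on the data.

We reduce the theorem to a statement about vectors with nonnegative inner products. Fix $Z$ with $\sigma(Z)\le\frac12$, a pattern $D$, and $U\in\mathcal C_D^2$ with $\operatorname{tr}U\le1$. Write the rows of $(2D-I)XU^{1/2}$ as $\rho_iw_i^\top$, with $\rho_i>0$ and $\|w_i\|=1$. Zero rows are discarded, which only decreases $n$. Let $z_i\in\mathbb R^c$ be $\rho_i$ times row $i$ of $Z$, and set

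$$T=\sum_i z_iw_i^\top,\qquad \varphi(g)=\sum_i z_i\,|\langle w_i,g\rangle| .$$

Then $\varphi(g)=Z^\top|XU^{1/2}g|$. Since $|x|=x_++(-x)_+$, we have

$$
\langle w_i,w_l\rangle\ge0\ \text{ for all } i,l,\qquad \|\varphi(g)\|^2\le g^\top Ug\le\|g\|^2\ \text{ for all } g. \tag{4}
$$

Similarly, $x=x_+-(-x)_+$ gives $\|Z^\top X\|\le1$. Writing $D=\frac12I+\frac12(2D-I)$, we obtain

$$\|Z^\top DXU^{1/2}\|_F\le\tfrac12(1+\|T\|_F). \tag{5}$$

### 3.2 Two bounds on the singular values

**Lemma 2.** *Under (4), $\|TT^\top\|_F^2\lesssim\log(2n)$.*

This lemma uses only the cone on which $\varphi(g)=Tg$. Since $T$ has rank at most $n$, it gives a ratio of $O((n\log n)^{1/4})$ by itself. The improvement to a sixth root comes from the behavior of $\varphi$ outside that cone.

**Lemma 3.** *Under (4), $\|T\|_*\lesssim\sqrt n\,\log^{3/2}(2n)$.*

Lemma 3 is the main step. If the $w_i$ were orthonormal, averaging (4) over Gaussian $g$ would give $\sum_i\|z_i\|^2\lesssim1$, and the lemma would follow. In general, nearly coincident samples can carry arbitrarily large coefficients that cancel. We express $T$, up to a small error, as an average of low-rank pieces cut out by smooth random weights. Smoothness preserves the cancellations. We control the error using the fact that $\varphi$ is continuous and has at most $n$ breakpoints on any line.

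**Proof of Theorem 1.** Hölder's inequality for the singular values gives

$$\|T\|_F^2\le\|T\|_*^{2/3}\,\big(\|TT^\top\|_F^2\big)^{1/3}\lesssim n^{1/3}\log^{4/3}(2n).$$

By (5) and homogeneity, $\sigma_2\lesssim n^{1/6}(\log n)^{2/3}\sigma$. Apply Lemma 1. ∎

## 4 A Matching Classification Problem

### 4.1 The construction

**Theorem 2.** *For all $2\le s\le n$, there is a dataset of $n$ samples with one-hot labels such that, for every $\beta\in(0,1]$,*

$$\frac{p^*}{d_s^*}\gtrsim\min\left\{\frac{n^{1/6}}{(\log n)^{1/3}},\ \frac{(n/s)^{1/4}}{(\log n)^{3/4}}\right\}.$$

The inputs lie in $\mathbb R\times\mathbb R^k$, and the classes are $0,1,\dots,k$. Let $\alpha>0$ be small, let $N=n-2k$, and let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^k$. The samples are:

- $a_\ell=(\alpha,\sqrt k\,e_\ell)$, in class $\ell$, for $\ell=1,\dots,k$;
- $-a_\ell$, in class $0$, for $\ell=1,\dots,k$;
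- $(-\alpha,\xi_j)$, in class $0$, for $j=1,\dots,N$.

The odd part of a two-layer ReLU network is linear, and the pairs $\pm a_\ell$ force it to be large. The even part must then cancel it on the Gaussian samples. We show that the resulting objective is at least of order $\beta\sqrt k\min\{1/\alpha,\sqrt{n/k}\}$, up to logarithms.

The level-2 relaxation pays only $O(\beta\sqrt k)$, provided $\alpha$ is at least about $k^{-1/4}$. Balancing $k^{1/4}$ against $\sqrt{n/k}$ gives $k\approx n^{2/3}$ and a gap of about $n^{1/6}$.

**Corollary 2.1.** *The worst-case gap of the copositive relaxation satisfies*

$$n^{1/6}(\log n)^{-1/3}\lesssim\Gamma_2(n)\lesssim n^{1/6}(\log n)^{2/3}.$$

### 4.2 Sparse copositive cuts

The relaxed solution satisfies the level-$s$ constraints because of the following criterion.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mu>0$, and let $E$ be a symmetric $s\times s$ matrix with $|E_{ij}|\le\mu$ and $\|E\|\le\mu\sqrt s$. If*

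$$C_0\big(\mu+\mu^2s\log(2s)\big)\le\alpha^2\le1,$$

*then $\alpha^2J+I+E$ is completely positive.*

By Theorem 2, a bounded gap requires $s\gtrsim n/\log^3n$. Table 1 summarizes our bounds.

**Table 1:** Bounds on $\Gamma_s(n)$, with logarithmic factors suppressed in the first three rows.

| Level | Lower bound | Upper bound |
|---|---|---|
| $s=2$ (copositive relaxation) | $n^{1/6}$ | $n^{1/6}$ |
| $2<s\le n^{1/3}$ | $n^{1/6}$ | $n^{1/6}$ |
| $n^{1/3}<s<n$ | $(n/s)^{1/4}$ | $n^{1/6}$ |
| $s=n$ (exact training) | $1$ | $1$ |

## 5 Conclusion

We showed that the copositive relaxation approximates vector-output ReLU training within a sixth root of the sample size, up to logarithms. This exponent cannot be improved by restricting to classification, or by adding all copositive cuts on $n^{1/3}$ samples. We have not determined the exact logarithmic factor, and our bounds do not match at levels between $n^{1/3}$ and $n$. It would also be interesting to analyze sum-of-squares strengthenings, whose inequalities may involve all samples at once.

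## A Appendix

Throughout, $\gamma$ denotes a standard Gaussian vector of the appropriate dimension.

### A.1 Proof of Lemma 1

Taking $U=uu^\top$, with $D$ the pattern of $u$, shows that $\sigma\le\sigma_s$.

Suppose $s\ge n$. Let $U\in\mathcal C_D^s$ have trace at most one, and put $W=(2D-I)XU^{1/2}$. Then $WW^\top=BB^\top$ with $B\ge0$. The matrix $O=W^\dagger B$ satisfies $WO=B$ and $OO^\top\preceq I$. The columns $u_j$ of $U^{1/2}O$ therefore satisfy $(2D-I)Xu_j\ge0$ and $\sum_j\|u_j\|^2\le1$. Hence

$$\|Z^\top DXU^{1/2}\|_F^2=\|Z^\top DB\|_F^2=\sum_j\|Z^\top(Xu_j)_+\|^2\le\sigma(Z)^2 .$$

For (3), we follow the duality argument of Sahiner et al. (2021, Theorem 3). For $K\succeq0$,

$$\tfrac12\operatorname{tr}[Y^\top(I+2K)^{-1}Y]=\max_{\|Z\|_F\le\|Y\|_F}\ \langle Z,Y\rangle-\tfrac12\|Z\|_F^2-\langle K,ZZ^\top\rangle ,$$

because the unconstrained maximizer $(I+2K)^{-1}Y$ lies in this ball. Substitute into (1). The resulting function is affine in the $U_D$ and concave in $Z$, and the ball is compact. Sion's theorem lets us exchange the infimum and the maximum.

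The infimum over the cones of

$$\sum_D\big(\beta^2\operatorname{tr}U_D-\|Z^\top DXU_D^{1/2}\|_F^2\big)$$

is $0$ if $\sigma_s(Z)\le\beta$, and $-\infty$ otherwise. The ball constraint can now be dropped, since the maximizer in (3) is the projection of $Y$ onto a closed convex set containing $0$.

Finally, suppose $\sigma_s\le G\sigma$ and $Z$ is optimal in (2). Then $Z/G$ is feasible in (3) and has value at least $p^*/G$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal K=\{g:\langle w_i,g\rangle\ge0\text{ for all }i\}$. On $\mathcal K$ we have $\varphi(g)=Tg$, so

$$\|Tg\|^2\le g^\top Ug\qquad(g\in\mathcal K). \tag{6}$$

The dual cone $\mathcal K^*$ is generated by the $w_i$, so (4) gives $\mathcal K^*\subseteq\mathcal K$. By Moreau's decomposition, every $h$ equals $h'-h''$ for orthogonal vectors $h'\in\mathcal K$ and $h''\in\mathcal K^*$. Applying (6) to both gives $\|T\|\le\sqrt2$. Moreover, $A(h)=h'+h''$ satisfies

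$$\|A(h)\|=\|h\|,\qquad \langle w_i,A(h)\rangle\ge|\langle w_i,h\rangle| .$$

Put $e=\sqrt{\pi/2}\;\mathbb E\,A(U^{1/2}\gamma)$. Then $\|e\|^2\le\pi/2$, and

$$\langle w_i,e\rangle\ge\|U^{1/2}w_i\|\ge\|Tw_i\|,$$

where the last step is (6) at $g=w_i$.

Now let $h=T^\top\gamma$. Let $\lambda$ be the maximum of $|\langle Tw_i,\gamma\rangle|/\|Tw_i\|$ over the $i$ with $Tw_i\ne0$, or zero if there are none. Then $\mathbb E\lambda^2\lesssim\log(2n)$ and $\lambda e\pm h\in\mathcal K$. By the parallelogram identity and (6),

$$\|Th\|^2\le\tfrac12\sum_\pm\|T(\lambda e\pm h)\|^2\le\lambda^2e^\top Ue+h^\top Uh .$$

Taking expectations gives $\|TT^\top\|_F^2\le\frac\pi2\mathbb E\lambda^2+\|T\|^2\operatorname{tr}U\lesssim\log(2n)$. ∎

### A.3 Proof of Lemma 3

We begin with a crude estimate that is independent of the distances between samples.

**Lemma 5.** *Assume (4). If $f:\{w_1,\dots,w_n\}\to[-1,1]$ is 1-Lipschitz, then*

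$$\Big\|\sum_if(w_i)z_iw_i^\top\Big\|_*\le30n^6.$$

**Proof.** The matrix has rank at most $n$. It suffices to show, for unit vectors $v$ and $a$, that

$$\sum_i\langle v,z_i\rangle F(w_i)\le30n^5,\qquad\text{where }F(w)=f(w)\langle w,a\rangle .$$

The function $F$ is 2-Lipschitz and bounded by 1 in absolute value.

Let $e=\sum_lw_l$, $\theta_i=\langle w_i,e\rangle$ and $y_i=w_i/\theta_i$. By (4), $\theta_i\ge1$. Put $F_i=F(w_i)/\theta_i=\|y_i\|F(w_i)$. Since $w_i=y_i/\|y_i\|$, we have $\|y_i\|\,\|w_i-w_l\|\le2\|y_i-y_l\|$, and therefore

$$|F_i-F_l|\le5\|y_i-y_l\| .$$

Choose a uniformly random unit vector $g$ in the span of the $w_i$. For a fixed unit vector $y$ in that span, $\Pr(|\langle y,g\rangle|<\delta)\le\delta\sqrt n$. A union bound over pairs gives a $g$ with

$$|\langle y_i-y_l,g\rangle|\ge n^{-3}\|y_i-y_l\|\qquad\text{for all }i,l.$$

Set $t_i=\langle y_i,g\rangle\in[-1,1]$. By the last two displays, the piecewise linear interpolant $H$ with $H(t_i)=F_i$ and $H(\pm2)=0$ is well defined and satisfies $|H'|\le5n^3$.

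Consider

$$\Phi(t)=\langle v,\varphi(g-te)\rangle=\sum_i\langle v,z_i\rangle\,\theta_i\,|t_i-t| .$$

On $[-2,2]$, (4) gives $|\Phi|\le1+2n\le3n$. The function $\Phi$ has at most $n+1$ linear pieces, so $\int_{-2}^2|\Phi'|\le6n(n+1)\le12n^2$. Its distributional second derivative is $2\sum_i\langle v,z_i\rangle\theta_i\delta_{t_i}$. Integrating by parts,

$$\sum_i\langle v,z_i\rangle F(w_i)=\sum_i\langle v,z_i\rangle\theta_iH(t_i)=-\frac12\int_{-2}^2H'\Phi'\le30n^5.\qquad∎$$

We now prove Lemma 3 in three steps.

**Step 1: random low-rank pieces.** Fix a nonzero smooth function $\eta:\mathbb R\to[0,1]$ supported in $[0,1]$. Define

$$\tau=\sqrt{32\log(2n)},\qquad q=\tau^{-1}e^{-\tau^2/2},$$

$$\chi(x)=\eta(\tau(x-\tau)),\qquad\psi(x)=\chi(x)-\chi(-x).$$

The function $\chi$ is supported in $[\tau,\tau+1/\tau]$, where the Gaussian density is comparable to $e^{-\tau^2/2}$. Hence, for $x\sim\mathcal N(0,1)$,

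$$\bar\chi:=\mathbb E\chi(x)\asymp q,\qquad\Pr(\psi(x)\ne0)\lesssim q,\qquad\mathbb E[\psi(x)^2+\psi'''(x)^2]\lesssim\tau^6q. \tag{7}$$

Define the random matrix

$$T_\gamma=\sum_i\psi(\langle w_i,\gamma\rangle)\,z_iw_i^\top .$$

Counting nonzero summands gives $\mathbb E\operatorname{rank}T_\gamma\lesssim nq$.

**Step 2: the size of the pieces.** Let $h_j$ be the orthonormal Hermite polynomials. For unit vectors $w,w'$,

$$\mathbb E\,h_j(\langle w,\gamma\rangle)h_{j'}(\langle w',\gamma\rangle)=\delta_{jj'}\langle w,w'\rangle^j .$$

Expand $\psi=\sum_{j\text{ odd}}\psi_jh_j$ and $|x|=\sum_{j\text{ even}}\omega_jh_j(x)$. Two Gaussian integrations by parts give

$$\omega_{2r}^2=\frac2\pi\,\frac{\binom{2r}{r}4^{-r}}{(2r-1)^2}\asymp r^{-5/2}\qquad(r\ge1).$$

Since $\mathbb E\psi'''(x)^2=\sum_jj(j-1)(j-2)\psi_j^2$, (7) gives $(j+1)^3\psi_j^2\lesssim\tau^6q$. Thus $\psi_j^2\lesssim\tau^6q\,\omega_{j+1}^2$ for every odd $j$.

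The numbers

$$m_j=\sum_{i,l}\langle z_i,z_l\rangle\langle w_i,w_l\rangle^j=\Big\|\sum_iz_i\otimes w_i^{\otimes j}\Big\|_F^2$$

are nonnegative. Comparing the two expansions term by term and using (4),

$$\mathbb E\|T_\gamma\|_F^2=\sum_{j\text{ odd}}\psi_j^2m_{j+1}\lesssim\tau^6q\sum_{j\text{ even}}\omega_j^2m_j=\tau^6q\,\mathbb E\|\varphi(\gamma)\|^2\le\tau^6q .$$

By Cauchy–Schwarz,

$$\mathbb E\|T_\gamma\|_*\le(\mathbb E\operatorname{rank}T_\gamma)^{1/2}(\mathbb E\|T_\gamma\|_F^2)^{1/2}\lesssim\sqrt n\,\tau^3q. \tag{8}$$

**Step 3: reassembling $T$.** Let $\mathcal B$ be the event that $\langle w_l,\gamma\rangle\le-\tau$ for some $l$. Outside $\mathcal B$, the functions $\psi$ and $\chi$ agree at every $\langle w_i,\gamma\rangle$. Therefore

$$\bar\chi\,T=\mathbb E[\mathbf 1_{\mathcal B^c}T_\gamma]+\sum_i\varepsilon(w_i)z_iw_i^\top,\qquad\varepsilon(w)=\mathbb E[\mathbf 1_{\mathcal B}\,\chi(\langle w,\gamma\rangle)]. \tag{9}$$

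Let $\mathcal B_i=\mathcal B\cap\{\langle w_i,\gamma\rangle\ge\tau\}$. On $\mathcal B_i$, some $l$ has $\langle w_i-w_l,\gamma\rangle\ge2\tau$. By (4), $\|w_i-w_l\|^2\le2$, so $\Pr(\mathcal B_i)\le ne^{-\tau^2}$. In particular, $0\le\varepsilon(w_i)\le ne^{-\tau^2}$.

Since $\chi$ is $O(\tau)$-Lipschitz, Hölder's inequality gives

$$|\varepsilon(w_i)-\varepsilon(w_l)|\lesssim\tau\,\mathbb E\big[|\langle w_i-w_l,\gamma\rangle|\,\mathbf 1_{\mathcal B_i\cup\mathcal B_l}\big]\lesssim\tau\,(ne^{-\tau^2})^{3/4}\,\|w_i-w_l\| .$$

On $\{w_1,\dots,w_n\}$, both the supremum and the Lipschitz constant of $\varepsilon$ are thus at most a constant times

$$\tau ne^{-3\tau^2/4}=\tau^2n(2n)^{-8}q .$$

By Lemma 5, the sum in (9) has nuclear norm $O(\tau^2q)$. Combining this with (8) and dividing by $\bar\chi\asymp q$ gives $\|T\|_*\lesssim\sqrt n\,\tau^3$. ∎

### A.4 Proof of Lemma 4

We use the following inequality (Nemirovski et al., 1999; Megretski, 2001; Charikar & Wirth, 2004). There is an absolute constant $C_2$ such that, for all real $a_{ij}$ and every $s\times s$ matrix $P\succeq0$ with unit diagonal,

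$$\sum_{i\ne j}a_{ij}P_{ij}\le C_2\log(2s)\max_{\epsilon\in\{\pm1\}^s}\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j .$$

By the separating hyperplane theorem, there is a random sign vector $\epsilon$ with $\mathbb E\epsilon_i\epsilon_j=P_{ij}/(C_2\log(2s))$ for $i\ne j$. After multiplying by an independent uniform sign, we may assume $\mathbb E\epsilon=0$.

Let $v=E\mathbf 1$. The matrix $R=I+E+\mu J$ and the vector $h=\mu\sqrt s\,\mathbf 1-v/\sqrt s$ are entrywise nonnegative. Hence $A_1=\frac12(RR^\top+hh^\top)$ is completely positive. On expanding, the terms in $v\mathbf 1^\top+\mathbf 1v^\top$ cancel, leaving

$$A_1=\tfrac12I+E+(\mu+\mu^2s)J+Q,\qquad Q=\tfrac12\big(E^2+vv^\top/s\big).$$

The bound on $\|E\|$ gives $0\preceq Q\preceq\mu^2sI$.

Let $\Delta$ be the diagonal part of $Q$. Then $P=I-(Q-\Delta)/(\mu^2s)$ is positive semidefinite with unit diagonal. Take the corresponding $\epsilon$, and put $\lambda=C_2\mu^2s\log(2s)$. The matrix

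$$A_2=\lambda\,\mathbb E(\mathbf 1+\epsilon)(\mathbf 1+\epsilon)^\top=\lambda J+\lambda I-Q+\Delta$$

is completely positive. Finally,

$$\alpha^2J+I+E-A_1-A_2=(\alpha^2-\mu-\mu^2s-\lambda)J+\big[(\tfrac12-\lambda)I-\Delta\big].$$

For $C_0$ large enough, this is a nonnegative multiple of $J$ plus a nonnegative diagonal matrix. It is therefore completely positive as well. ∎

### A.5 Proof of Theorem 2

**Parameters.** Let $L=\log n$, and let $G$ be the minimum in the theorem. Since $p^*\ge d_s^*$ always holds, we may assume that $G$ exceeds a large absolute constant. Set

$$k=\Big\lfloor\frac n{G^2L}\Big\rfloor,\qquad\mu=C_1\sqrt{L/k},\qquad\alpha^2=C_0\big(\mu+\mu^2s\log(2s)\big),$$

where $C_1\ge1$ is the absolute constant in Lemma 6 below. The definition of $G$ gives $G^3\le\sqrt n/L$ and $G^4\le n/(sL^3)$. Hence $k$ is large, $N=n-2k\ge n/2$, and

$$\sqrt{L/k}\lesssim G^{-2},\qquad sL^2/k\lesssim G^{-2},\qquad kL/N\lesssim G^{-2}.$$

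In particular,

$$sL\le k,\qquad 8kL\le N,\qquad k^{-1/4}\le\alpha\le1,\qquad \alpha\lesssim1/G.$$

**Lemma 6.** *For a suitable absolute constant $C_1$, the following hold with probability $1-O(1/n)$.*

*(a) Any $m\le s$ distinct vectors among $e_1,\dots,e_k,-\xi_1/\sqrt k,\dots,-\xi_N/\sqrt k$ have Gram matrix $I+E$, with $|E_{ij}|\le\mu$ and $\|E\|\le\mu\sqrt m$.*

*(b) For all $\|g\|\le1$ and $|b|\le1$,*

$$\Big\|\frac1N\sum_j\xi_j(\langle\xi_j,g\rangle-b)_+-\mathbb E\,\gamma(\langle\gamma,g\rangle-b)_+\Big\|\lesssim\sqrt{kL/N}.$$

**Proof.** The singular values of an $r\times r'$ standard Gaussian matrix, $r\ge r'$, lie within $\sqrt{r'}+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

For (a), fix $m$ vectors and take $t=3\sqrt{mL}$. The block of $E$ indexed by coordinate vectors is zero. The block indexed by Gaussian vectors has norm $O(\sqrt{mL/k})$, because $mL\le k$. The off-diagonal block is $k^{-1/2}$ times a standard Gaussian matrix with at most $m$ rows and columns, so it obeys the same bound. Take a union bound over the at most $n^m$ choices, and then over $m$. The entrywise bound follows from the cases $m\le2$.

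For (b), fix $g$, $b$ and a test vector $v$ in their unit balls. The variable $\langle\xi_j,v\rangle(\langle\xi_j,g\rangle-b)_+$ has subexponential norm $O(1)$. Since $kL\le N$, Bernstein's inequality bounds the probability that the empirical mean deviates by more than $C\sqrt{kL/N}$ by $2e^{-\Omega(CkL)}$, for $C\ge1$. For large $C$, this allows a union bound over $1/n$-nets of the three balls, which give at most $(3n)^{2k+1}$ triples.

With probability at least $1-2e^{-N/2}$, the matrix with rows $\xi_j$ has norm at most $3\sqrt N$. The empirical mean is then $O(1)$-Lipschitz in $(g,b,v)$, as is the expectation. This extends the bound from the nets to all triples. ∎

Fix vectors $\xi_j$ satisfying Lemma 6, and form the dataset of Section 4.1. Index both the input coordinates and the classes by $0,\dots,k$.

**Upper bound on the relaxation.** Let $u_0=(1,0,\dots,0)$, and let $D$ be its pattern. This pattern is active exactly on the samples $a_\ell$. Put

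$$U=\tfrac12\operatorname{diag}(1,I_k/k),\qquad\operatorname{tr}U=1.$$

The rows of $(2D-I)X$ are the $a_\ell$, each appearing twice, and the vectors $(\alpha,-\xi_j)$. Consider a principal submatrix of $2M_D(U)$ of order at most $s$. After removing repeated rows and columns, it equals $\alpha^2J+I+E$ with $E$ as in Lemma 6(a). It is completely positive by Lemma 4, and repeating rows and columns preserves this property. Thus $U\in\mathcal C_D^s$.

For $\ell\ge1$, column $\ell$ of $Y$ is $\sqrt2$ times column $\ell$ of $DXU^{1/2}$. Column $0$ of $Y$ is $(-Xu_0)_+/\alpha$. So every $Z$ with $\sigma_s(Z)\le\beta$ satisfies

$$\langle Z,Y\rangle\le\sqrt2\sum_{\ell=1}^k(Z^\top DXU^{1/2})_{\ell\ell}+\frac{\sigma(Z)}\alpha\le\Big(\sqrt{2k}+\frac1\alpha\Big)\beta .$$

By (3),

$$d_s^*\le3\beta\sqrt k. \tag{10}$$

**Lower bound on training.** Define $Z$ to have column $0$ equal to zero. In the other $k$ columns, its rows are:

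- $e_\ell/\sqrt k$ at the sample $a_\ell$;
- $-e_\ell/\sqrt k$ at the sample $-a_\ell$;
- $-2\xi_j/N$ at the sample $(-\alpha,\xi_j)$.

Then $\langle Z,Y\rangle=\sqrt k$. Lemma 6(a) gives $\|\xi_j\|^2\le2k$, so $\|Z\|_F^2\le2+8k/N\le3$.

Let $u=(t,g)$ have norm at most one. Using $x_+-(-x)_+=x$, the last $k$ coordinates of $Z^\top(Xu)_+$ are

$$g+\frac{\alpha t}{\sqrt k}\mathbf 1-\frac2N\sum_j\xi_j(\langle\xi_j,g\rangle-\alpha t)_+ .$$

Gaussian integration by parts gives $\mathbb E\,\gamma(\langle\gamma,g\rangle-b)_+=g\Pr(\langle\gamma,g\rangle>b)$. Moreover,

$$\big\|g-2g\Pr(\langle\gamma,g\rangle>b)\big\|=\|g\|\Pr(|\langle\gamma,g\rangle|\le|b|)\le|b| .$$

Apply these facts with $b=\alpha t$, together with Lemma 6(b). For an absolute constant $C$, we obtain

$$\sigma(Z)\le\kappa:=2\alpha+C\sqrt{kL/N}\lesssim1/G .$$

Thus $\beta Z/\kappa$ is feasible in (2). Since $\kappa\sqrt k\ge2k^{1/4}\ge3\ge3\beta$,

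$$p^*\ge\frac{\beta\sqrt k}\kappa-\frac{3\beta^2}{2\kappa^2}\ge\frac{\beta\sqrt k}{2\kappa}.$$

Dividing by (10) gives $p^*/d_s^*\ge1/(6\kappa)\gtrsim G$. ∎
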